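# Closing the Duality Gap of the Trust Region Subproblem with an Additional Quadratic Inequality: A Second-Eigenvalue Formula and a Nearly Cubic Real-Arithmetic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a quadratic function over a ball intersected with an arbitrary quadratic inequality. This includes the Celis–Dennis–Tapia (CDT) problem. The Lagrangian dual uses the smallest eigenvalue of a bordered matrix and may leave a gap. Under the Slater condition, we prove that the second smallest eigenvalue of the same matrix closes every such gap: the optimal value is the infimum, over a one-parameter family of rays leaving the dual optimum, of the supremum of a concave function along the ray. This gives a necessary and sufficient condition for global optimality. The theorem also goes one constraint beyond the standard strong duality results for complex variables, matrix variables and multiple eigenvalues. We then give a randomized algorithm that finds an $\varepsilon$-feasible, $\varepsilon$-optimal point of any feasible, normalized, real two-constraint instance. With fast matrix multiplication it takes $n^3\,\mathrm{polylog}(n/\varepsilon)$ operations of exact real arithmetic. The two-parameter eigenvalue method takes about $n^6$.

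## 1 Introduction

The subject of this paper is the problem

$$
\begin{aligned}
p^*:=\min\quad & f(x):=x^TAx-2a^Tx\\
& g_1(x):=\|x\|^2-\Delta\le 0,\\
& g_2(x):=x^TBx+b^Tx-c\le 0,
\end{aligned}\tag{P}
$$

where $A,B\in\mathbb R^{n\times n}$ are symmetric, $a,b\in\mathbb R^n$, $c\in\mathbb R$ and $\Delta>0$. Neither matrix is assumed to be semidefinite. For $B\succeq0$, (P) contains the CDT problem, which arises in trust region methods for equality constrained optimization [13]. For $B=0$ it is the extended trust region subproblem (eTRS).

Without $g_2$, we have the trust region subproblem (TRS), which has no duality gap. With $g_2$ a gap can occur, and Ai and Zhang [3] determined when it does. Salahi and Taati [24] wrote the dual of eTRS through the smallest eigenvalue of a two-parameter bordered matrix. Their method recovers a global minimizer when the gap is zero and otherwise stops with a lower bound. For $B=0$, the remaining instances can be solved by a conic reformulation [10] or through the local nonglobal minimizer of a TRS [25].

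Less is known for general $B$. Yuan [28] showed that a global minimizer of the CDT problem has multipliers for which the Hessian of the Lagrangian has at most one negative eigenvalue. Chen and Yuan [14] studied where such multipliers lie. One negative eigenvalue does not imply global optimality, however. Bomze and Overton [9] obtained necessary conditions and sufficient conditions through copositivity, with a complete characterization in the degenerate case. Stronger convex relaxations are still being developed [11].

Bienstock [7], building on Barvinok [4], proved that (P) can be solved to $\varepsilon$-feasibility and $\varepsilon$-optimality in polynomial time. Consolini and Locatelli [15] gave another polynomial method in the real-number model. Sakaue, Nakatsukasa, Takeda and Iwata [23] enumerate the KKT points through an eigenvalue problem of order $\Theta(n^2)$, at a cost of about $n^6$ operations. We know of no published bound with a smaller exponent. Fast linear algebra at that order would still cost about $n^{2\omega}$, where $\omega$ is the exponent of matrix multiplication.

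We prove two results.

(i) If the Slater condition holds and the gap is positive, then $p^*$ is given exactly by a minimax formula in the *second* eigenvalue of the bordered matrix (Theorem 2). The formula starts from the dual optimum, where the method of [24] stops, and it characterizes global optimality (Corollary 1). A version with the $(k+1)$-st eigenvalue holds for $k+1$ constraints under a multiplicity condition.

(ii) For normalized data, a feasible instance of (P) can be solved to $\varepsilon$-feasibility and $\varepsilon$-optimality in $\widetilde O(n^3+n^{\omega+1/\omega})$ operations by a randomized algorithm (Theorem 3). This is $\widetilde O(n^3)$ with fast matrix multiplication and $\widetilde O(n^{10/3})$ with classical matrix multiplication. No constraint qualification or genericity of the input is needed. The count is in exact real arithmetic; we make no claim about bit complexity or floating-point stability.

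There is related work in real algebraic geometry. Agrachev and Lerario [1] describe the homology of a system of quadratic inequalities through the inertia of its pencil. Blekherman and Dunbar [8] relate the absence of common zeros of three quadrics to hyperbolicity of their spectral curve. Those papers suggested looking at the second eigenvalue along rays, but our proofs do not use their results.

**Notation.** The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\le\lambda_2(M)\le\cdots$. We write $M\bullet Y=\operatorname{tr}(MY)$, and $e_i$ is a coordinate vector. Vector inequalities are componentwise. We fix $\omega\in(2,3]$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations; $\omega=2.38$ is admissible [16]. The symbol $\widetilde O$ hides powers of logarithms of the dimension, the data bounds and the inverse accuracy.

## 2 Parametric Eigenvalue Form of the Lagrangian Dual

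The argument is no longer with $m$ constraints, so we consider

$$
p^*=\min\{f(x):g(x)\le0\},\qquad g_i(x)=x^TA_ix+b_i^Tx-c_i\quad(1\le i\le m),\tag{P$_m$}
$$

where $g_1(x)=\|x\|^2-\Delta$. In Sections 2 and 3 we assume the Slater condition: $g(\hat x)<0$ for some $\hat x$. Put

$$
L(x,y)=f(x)+y^Tg(x),\qquad H(y)=A+\sum_i y_iA_i,
$$

$$
D(y,s)=\begin{bmatrix}-\sum_i y_ic_i-s&\big(-a+\frac12\sum_i y_ib_i\big)^T\\[2pt] -a+\frac12\sum_i y_ib_i&H(y)\end{bmatrix}.
$$

The quadratic form of $D(y,s)$ at $(1,x)$ equals $L(x,y)-s$. Hence the Lagrangian dual is

$$
d^*=\max\{s:\ y\ge0,\ \lambda_1(D(y,s))\ge0\}.\tag{1}
$$

For eTRS, $D$ is the bordered matrix of [24], up to a multiple of the identity and a change of parameters.

The maximum in (1) is attained by the Slater condition. Fix any optimal $y^*$ and write $L_*(x)=L(x,y^*)$. This is a convex quadratic with minimum $d^*$. It is invariant under translation by $\operatorname{Null}H(y^*)$.

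Call a nonzero subspace $V$ *scalar* if there is a vector $\alpha(V)\in\mathbb R^m$ such that

$$
v^TA_iv=\alpha_i(V)\|v\|^2\qquad(v\in V,\ 1\le i\le m).
$$

Note that $\alpha_1(V)=1$. We use the following condition.

> **(C$_k$)** If $y\ge0$, $H(y)\succeq0$ and $v\in\operatorname{Null}H(y)$, then $(v^TA_iv)_{i=1}^m$ is a nonnegative combination of vectors $\alpha(V)$, where each $V$ is a $k$-dimensional scalar subspace of $\operatorname{Null}H(y)$.

It holds in four standard situations.

1. **Arbitrary real data, $k=1$.** Take $V=\mathbb Rv$.
2. **Complex variables with Hermitian matrices, $k=2$.** Regard the problem as a real one and take $V=\mathbb Cv$.
3. **Matrix variables with $k$ columns.** Here $A=I_k\otimes\bar A$ and $A_i=I_k\otimes\bar A_i$. For $v=(v_1,\dots,v_k)$, use the subspaces $\mathbb R^k\otimes v_j$ with $v_j\ne0$.
4. **Linear and ball constraints, with $\lambda_1(A)$ of multiplicity at least $k$.** Every subspace is scalar. A nonzero null space of $H(y)\succeq0$ is the eigenspace of $\lambda_1(A)$.

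In these situations strong duality is known for $m\le k$; see [22], [6], [5] and [19], respectively, and [26] for a general framework. We treat $m=k+1$. Problem (P) is the case $k=1$, in which (C$_k$) imposes no restriction.

The following lemma is a rank reduction of the usual kind; compare [3, 26].

**Lemma 1.** *Assume (C$_k$), $m=k+1$ and $d^*<p^*$. There are a minimizer $x^0$ of $L_*$, a $k$-dimensional scalar subspace $V\subseteq\operatorname{Null}H(y^*)$ and $t_0>0$ such that*

$$
u^0:=g(x^0)+t_0\alpha(V)\le0,\qquad y^{*T}u^0=0.
$$

*Proof.* The semidefinite relaxation minimizes $f(x)+A\bullet Y$ subject to $Y\succeq0$ and $u_i:=g_i(x)+A_i\bullet Y\le0$. Its feasible set is compact, and its value is $d^*$ by the Slater condition. At an optimal solution,

$$
d^*\ge d^*+y^{*T}u=L_*(x)+H(y^*)\bullet Y\ge d^*.
$$

Thus $y^{*T}u=0$, $L_*(x)=d^*$ and $H(y^*)Y=0$. Applying (C$_k$) to the eigenvectors of $Y$ with positive eigenvalues gives a finite sum

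$$
u=g(x)+\sum_j t_j\alpha(V_j),\qquad t_j>0.
$$

Suppose it has at least two terms. The linear map

$$
(v,\sigma,t)\longmapsto g'(x)v+\sigma\alpha(V_1)+t\alpha(V_2)
$$

from $V_1\times\mathbb R^2$ to $\mathbb R^{k+1}$ has a nonzero kernel. The closed convex set $\{\sigma\ge\|v\|^2,\ t\ge0\}$ contains no line. So we can move from $(0,t_1,t_2)$ along the kernel to a boundary point $(v,\sigma,t)$ of this set.

Replace $x,t_1,t_2$ by $x+v,\ \sigma-\|v\|^2,\ t$. This preserves $u$ and $L_*(x)$ and removes a term. Repeat until at most one term is left. If none were left, $x$ would be feasible with $f(x)=d^*$, contrary to $d^*<p^*$. ∎

## 3 Exact Duality and Global Optimization

We recall two classical facts.

**Theorem 1** (see [22]).

1. *(S-lemma.) Let $h,\rho$ be quadratic functions, with $\rho$ positive somewhere. If $h\ge0$ on $\{\rho\ge0\}$, then $h-\nu\rho\ge0$ everywhere for some $\nu\ge0$.*
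2. *(Finsler.) Let $M,J$ be symmetric. If $z^TMz>0$ for every $z\ne0$ with $z^TJz=0$, then $M-\nu J\succ0$ for some real $\nu$.*

Assume the hypotheses of Lemma 1. Fix its $x^0,u^0,V$, and put

$$
\alpha=\alpha(V),\qquad \Theta=\{\theta\in\mathbb R^m:\alpha^T\theta=-1\}.
$$

Let $G(x):V\to\mathbb R^m$ be the restriction of the derivative $g'(x)$. It is affine in $x$, and

$$
g(x+v)=g(x)+G(x)v+\|v\|^2\alpha\qquad(v\in V).\tag{2}
$$

For $\theta\in\Theta$ it follows that

$$
h_\theta(x):=\max_{v\in V}\theta^Tg(x+v)=\theta^Tg(x)+\tfrac14\|G(x)^T\theta\|^2.\tag{3}
$$

This is a quadratic function of $x$, invariant under translation by $V$.

Because $m=k+1$, the set $g(x+V)$ is a paraboloid of codimension one, unless it degenerates. The point $u^0$ lies inside the paraboloid belonging to $x^0$. The idea is that any continuous passage from the inside to the outside produces a value attained by $g$.

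To include the degenerate cases, define a symmetric $m\times m$ matrix $S(x,u)$ by

$$
\theta^TS(x,u)\theta=\tfrac14\|G(x)^T\theta\|^2-(\alpha^T\theta)\,\theta^T(g(x)-u)\qquad(\theta\in\mathbb R^m).\tag{4}
$$

For $\theta\in\Theta$, the right side equals $h_\theta(x)-\theta^Tu$. When $k=1$, definiteness of (4) is the classical Hermite–Kakeya test for two quadratics to have interlacing roots.

**Lemma 2.** *If $\lambda_1(S(x,u))=0$, then $g(x+v)=u$ for some $v\in V$.*

*Proof.* Write $G=G(x)$. The convex quadratic $\frac14\|G^T\theta\|^2+\theta^T(g(x)-u)$ is nonnegative on $\Theta$. It therefore attains a minimum $t\ge0$ at some $\theta\in\Theta$. With $v=\frac12G^T\theta$, stationarity gives

$$
u=g(x)+Gv+\sigma\alpha\tag{5}
$$

for some real $\sigma$. Multiplying (5) by $\theta^T$ gives $\sigma=2\|v\|^2+\theta^T(g(x)-u)=\|v\|^2+t$.

Let $\vartheta\ne0$ be a null vector of $S(x,u)$. If $\alpha^T\vartheta\ne0$, a multiple of $\vartheta$ lies in $\Theta$. Then $t=0$, and (2) and (5) give the claim.

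If $\alpha^T\vartheta=0$, then (4) gives $G^T\vartheta=0$. The map $(v,\sigma)\mapsto Gv+\sigma\alpha$ acts between spaces of dimension $m$ and is not onto, so it has a nonzero kernel. The set $\{\sigma\ge\|v\|^2\}$ contains no line. We can thus move along the kernel, preserving (5), until $\sigma=\|v\|^2$. ∎

Define the convex function

$$
\Phi(x,u)=L_*(x)-y^{*T}u.
$$

It satisfies $\Phi(x,g(x))=f(x)$, and $\Phi(x,u)\ge d^*$ whenever $u\le0$.

**Lemma 3.** *If $u\le0$ and $S(x,u)$ is not positive definite, then $p^*\le\Phi(x,u)$.*

*Proof.* We have $\Phi(x^0,u^0)=d^*$ and

$$
S(x^0,u^0)=\tfrac14G(x^0)G(x^0)^T+t_0\alpha\alpha^T\succeq0.
$$

Hence $\lambda_1(S)$ vanishes at some point $(x',u')$ of the segment from $(x^0,u^0)$ to $(x,u)$. By convexity, $u'\le0$ and $\Phi(x',u')\le\Phi(x,u)$.

Lemma 2 gives $v\in V$ with $g(x'+v)=u'$. The point $x'+v$ is feasible. Since $L_*$ is invariant under $V$, we have $f(x'+v)=\Phi(x',u')$. ∎

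We now modify the dual function by maximizing along $V$ before minimizing:

$$
\psi(y)=\inf_{x}\ \sup_{v\in V}L(x+v,y),\qquad
p(\theta)=\sup\{\psi(y^*+r\theta):\ r>0,\ y^*+r\theta\ge0\}.
$$

**Theorem 2.** *Suppose that (P$_m$) satisfies the Slater condition and (C$_k$), with $m=k+1$, and that $d^*<p^*$. Let $y^*$ be any dual optimum.*

1. *We have $y^*>0$ and $V=\operatorname{Null}H(y^*)$. In particular, $y^*$ determines $V$, $\Theta$ and $\psi$.*
2. *For $\theta\in\Theta$, the function $r\mapsto\psi(y^*+r\theta)\in[-\infty,\infty)$ is concave on $r>0$. For such $r$,*
$$
\psi(y^*+r\theta)\ge s\iff\lambda_{k+1}\big(D(y^*+r\theta,s)\big)\ge0.
$$
3. *We have $p^*=\inf_{\theta\in\Theta}p(\theta)$, that is,*
$$
p^*=\inf_{\theta\in\Theta}\ \sup\Big\{s:\ r>0,\ \ y^*+r\theta\ge0,\ \ \lambda_{k+1}\big(D(y^*+r\theta,s)\big)\ge0\Big\}.\tag{6}
$$

*For every instance of (P) with a Slater point and a positive gap, (6) holds with the second eigenvalue, and $\Theta$ is a line.*

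Item 1 is part of the Ai–Zhang theorem when $k=1$ [3]; see [2] for the complex case. The new statement is the formula for $p^*$.

*Proof.* 1. Suppose $y_i^*=0$. Then $\Phi(x^0,u^0-te_i)=d^*$ for all $t\ge0$. Since $\alpha_1=1$, the vector $\alpha$ is not a nonpositive multiple of $e_i$. Choose $\theta\in\mathbb R^m$ with $(\alpha^T\theta)\theta_i>0$. By (4),

$$
\theta^TS(x^0,u^0-te_i)\theta\to-\infty\qquad(t\to\infty).
$$

Lemma 3 then gives $p^*\le d^*$, a contradiction.

Next suppose that $w\ne0$ lies in $\operatorname{Null}H(y^*)$ and is orthogonal to $V$. Then $\Phi(x^0+tw,u^0)=d^*$ for all $t$. By (4),

$$
S(x,u)_{11}=\Delta+u_1-\operatorname{dist}(x,V)^2.
$$

This entry tends to $-\infty$ along the line, and Lemma 3 gives the same contradiction.

2. By (3) and the invariance of $L_*$,

$$
\psi(y^*+r\theta)=\inf_x\,\big(L_*(x)+rh_\theta(x)\big).\tag{7}
$$

An infimum of affine functions of $r$ is concave.

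On $\{0\}\times V$, the quadratic form of $D(y^*+r\theta,s)$ is $-r\|v\|^2$. The Schur complement of this block is the bordered matrix of $L_*+rh_\theta-s$ on $V^\perp$. By (7), it is positive semidefinite exactly when $\psi(y^*+r\theta)\ge s$. By additivity of inertia, this happens exactly when $D$ has at most $k$ negative eigenvalues.

3. We first show that $p(\theta)\ge p^*$ for every $\theta\in\Theta$. Put

$$
\kappa=\max\big\{0,\ \max_i(-\theta_i/y_i^*)\big\}.
$$

For $r>0$, the condition $y^*+r\theta\ge0$ is equivalent to $r\kappa\le1$. Fix $s\in(d^*,p^*)$ and let $\rho=s-L_*$. We claim that

$$
h_\theta(x)>\kappa\rho(x)\qquad\text{whenever }\rho(x)\ge0.\tag{8}
$$

Suppose that $x$ violates (8). If $\kappa=0$, take $u=0$. Otherwise take $u=-\rho(x)e_i/y_i^*$, where $i$ attains the maximum defining $\kappa$. In both cases

$$
u\le0,\qquad \theta^Tu=\kappa\rho(x),\qquad\Phi(x,u)\le s.
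$$

Thus $\theta^TS(x,u)\theta\le0$, and Lemma 3 gives $p^*\le s$. This contradiction proves (8).

Both sides of (8) are invariant under $V$, and $\{\rho\ge0\}\cap V^\perp$ is compact by Item 1. Hence $h_\theta\ge\kappa'\rho$ on $\{\rho\ge0\}$ for some $\kappa'>\kappa$. Since $\rho(x^0)>0$, the S-lemma gives $\nu\ge\kappa'$ such that $h_\theta\ge\nu\rho$ everywhere.

With $r=1/\nu$ we get $r\kappa<1$ and $L_*+rh_\theta\ge s$. So $p(\theta)\ge s$ by (7). Letting $s$ increase to $p^*$ proves $p(\theta)\ge p^*$.

For the reverse inequality, let $x^*$ be a global minimizer and let $\varepsilon>0$. We construct $\theta\in\Theta$ and $u\le0$ with

$$
h_\theta(x^*)\le\theta^Tu,\qquad\Phi(x^*,u)\le p^*+\varepsilon.\tag{9}
$$

As $m>k$, there is $\vartheta\ne0$ with $G(x^*)^T\vartheta=0$.

**Case 1.** $\alpha^T\vartheta\ne0$. Let $\theta$ be the multiple of $\vartheta$ in $\Theta$, and let $u=g(x^*)$. Then (9) follows from (3).

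**Case 2.** $\alpha^T\vartheta=0$. Choose $i$ with $\vartheta_i\ne0$ and any $\theta^0\in\Theta$. Put $u=g(x^*)-(\varepsilon/y_i^*)e_i$ and $\theta=\theta^0+T\vartheta$. Then $\Phi(x^*,u)=p^*+\varepsilon$, and

$$
h_\theta(x^*)-\theta^Tu=\tfrac14\|G(x^*)^T\theta^0\|^2+\frac{\varepsilon}{y_i^*}(\theta_i^0+T\vartheta_i).
$$

A suitable real $T$ makes this nonpositive.

For every $r>0$ with $y^*+r\theta\ge0$, (7) and (9) now give

$$
\psi(y^*+r\theta)\le L_*(x^*)+r\theta^Tu=\Phi(x^*,u)+(y^*+r\theta)^Tu\le p^*+\varepsilon.
$$

Hence $\inf_\theta p(\theta)\le p^*$. ∎

The proof is constructive. For a given ray and level, checking (8) is one TRS on an ellipsoid in $V^\perp$. If (8) fails, Lemmas 2 and 3 turn the violating point into a feasible point of value at most $s$.

When $d^*=p^*$, the global minimizers are the KKT points with $H(y)\succeq0$. The following corollary covers the other instances.

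**Corollary 1.** *Under the assumptions of Theorem 2, a feasible point $\bar x$ is a global minimizer if and only if $p(\theta)\ge f(\bar x)$ for all $\theta\in\Theta$. If the constraints are convex, as in eTRS and the CDT problem, this is equivalent to the following: for every $\theta\in\Theta$ there is $r>0$ such that*

$$
y^*+r\theta\ge0,\qquad\lambda_{k+1}\big(D(y^*+r\theta,f(\bar x))\big)\ge0.
$$

*Proof.* The first assertion follows from Item 3. For the second, by Item 2, it suffices to show that the supremum defining $p(\theta)$ is attained.

Convexity gives $\alpha\ge0$. So each $\theta\in\Theta$ has a negative entry, and $\kappa>0$. The right side of (7) is upper semicontinuous on $[0,1/\kappa]$ and attains its maximum there. Its value at $r=0$ is $d^*<p(\theta)$, so every maximizer is positive. ∎

## 4 Algorithm and Complexity Details

We return to (P). An *operation* is an exact real arithmetic operation, a square root, a comparison, or a uniform random draw from $[0,1]$. After scaling, we assume

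$$
\Delta=1,\qquad \|A\|,\ \|B\|,\ \|a\|,\ \|b\|,\ |c|\le1.\tag{10}
$$

**Theorem 3.** *Let (P) be feasible and satisfy (10), and let $0<\varepsilon\le1/100$. There is a randomized algorithm which, with probability one, returns $x$ satisfying*

$$
\|x\|\le1,\qquad g_2(x)\le\varepsilon,\qquad f(x)\le p^*+\varepsilon,
$$

*using $(n^3+n^{\omega+1/\omega})\,\mathrm{polylog}(n/\varepsilon)$ operations.*

*Suppose in addition that $B\succeq0$ and that a point $\hat x$ of the unit ball with $g_2(\hat x)\le-\gamma_0$ is given, where $0<\gamma_0\le1$. Then $x$ can be made exactly feasible, with $\varepsilon$ replaced by $\gamma_0\varepsilon$ in the operation count.*

We use the known fact that a TRS can be solved to additive accuracy $\eta$ in $\widetilde O(n^3)$ operations [27]. At the same cost, for a quadratic $P$ one can find $\mu\ge0$ with

$$
\inf_x\big(P(x)+\mu(\|x\|^2-1)\big)\ge\min_{\|x\|\le1}P(x)-\eta.\tag{11}
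$$

Indeed, the optimal multiplier $\mu^*$ is the infimum of those $\mu\ge0$ for which $P+\mu\|x\|^2$ is strictly convex and has its minimizer in the unit ball. Bisection gives $\mu\in[\mu^*,\mu^*+\eta]$, and every such $\mu$ satisfies (11).

The algorithm bisects on a level $s\in[-3,3]$. For a given level, put

$$
\eta=\varepsilon^4,\qquad P_w=(1-w)(f-s)+wg_2,\qquad R=g_2-(f-s).
$$

Let $x(w)$ be a computed $\eta$-minimizer of $P_w$ over the unit ball.

---

**Level Test**

1. Whenever a computed point has $P_w(x(w))>\eta$, stop and report $p^*>s$. Compute $x(0)$ and $x(1)$. If $R(x(0))\le0$, return $x(0)$. If $R(x(1))\ge0$, return $x(1)$.
2. By bisection find $0\le w<w'\le1$ with $w'-w\le\eta$ such that $x^1=x(w)$ and $x^2=x(w')$ satisfy $R(x^1)\ge0\ge R(x^2)$. If $\|x^1-x^2\|\le\varepsilon$, return $x^1$.
3. Form the ellipsoid $\mathcal E$ and the $2\times2$ matrix function $S(z)$ of Subsection 4.2.
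4. Apply Proposition 1 with $\delta=\varepsilon^3$. If $S\succ0$ on $\mathcal E$, report $p^*>s$. Otherwise recover a point as in Subsection 4.2 and return it.

---

Steps 1 and 2 play the role of Lemma 1. Steps 3 and 4 are an approximate form of Lemma 3.

### 4.1 How to examine all rays at once

The function $p(\theta)$ can have many local minima (Section 5), so a local search over rays is not enough. We instead detect whether a level is crossed, in the spirit of Byers' method [12].

**Proposition 1.** *Let $\mathcal E\subset\mathbb R^n$ be an ellipsoid with nonempty interior, given by a strictly convex quadratic inequality. Let $S(z)$ be a symmetric $2\times2$ matrix whose entries have degree at most two, with $\|S(z)\|\le\Gamma$ on $\mathcal E$. Let $0<\delta\le\Gamma$. In $\widetilde O(n^3+n^{\omega+1/\omega})$ operations one can, with probability one, either certify that $S\succ0$ on $\mathcal E$ or find $z\in\mathcal E$ with $\lambda_1(S(z))\le\delta$.*

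*Proof.* Every nonzero vector of $\mathbb R^2$ is a multiple of $(1,t)$ or $(t,1)$ with $|t|\le1$. We treat $\theta(t)=(1,t)$; the other family is handled in the same way. Put

$$
\phi_0(t)=\min_{z\in\mathcal E}\theta(t)^TS(z)\theta(t).
$$

This function is $3\Gamma$-Lipschitz on $[-1,1]$, and each value is that of a TRS. Solve the TRS for $t=0$ to accuracy $\delta/8$. If the value found is at most $\delta$, we are done. Otherwise $\phi_0(0)>7\delta/8$.

By a Cholesky factorization and one dummy coordinate, write $\mathcal E$ as an affine image of the unit sphere in $\mathbb R^{n+1}$. Put $N=n+2$ and $J=\operatorname{diag}(1,-I_{n+1})$. Homogenization gives a symmetric matrix polynomial $M_0(t)$ of degree at most two. Its form at $\xi=(1,\zeta)$, with $\|\zeta\|=1$, equals $\theta(t)^TS(z(\zeta))\theta(t)-\delta/2$.

Let $E$ be symmetric, with independent entries on and above the diagonal, uniform in $[-\delta/(16N),\delta/(16N)]$. Set

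$$
M(t)=M_0(t)+E,\qquad \phi(t)=\min_{\xi=(1,\zeta),\ \|\zeta\|=1}\xi^TM(t)\xi.
$$

Then $|\phi-(\phi_0-\delta/2)|\le\delta/8$. In particular, $\phi(0)>0$.

Let $Q(t)$ be the discriminant, with respect to $\nu$, of $\det(\nu I-JM(t))$. We prove two claims.

*(a) If $\phi(t)=0$, then $Q(t)=0$.* At a minimizer $\xi$, stationarity gives $\nu$ such that all entries of $(M(t)-\nu J)\xi$ vanish, except possibly the first. The first vanishes too, because $\xi^TM(t)\xi=\xi^TJ\xi=0$. Thus $\xi$ and $J\xi$ are right and left eigenvectors of $JM(t)$ for $\nu$. They are orthogonal, so $\nu$ is not a simple eigenvalue.

*(b) With probability one, $Q(t)\ne0$ at every real $t$ with $\phi(t)>0$.* Every nonzero solution of $\xi^TJ\xi=0$ is a multiple of some $(1,\zeta)$ with $\|\zeta\|=1$. So if $\phi(t)>0$, Finsler's theorem gives $W=M(t)-\nu_0J\succ0$ for some $\nu_0$. The matrix $JM(t)-\nu_0I=JW$ is similar to the symmetric matrix $W^{1/2}JW^{1/2}$. Hence a multiple eigenvalue $\nu$ of $JM(t)$ is real, and

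$$
\dim\operatorname{Null}\big(M_0(t)+E-\nu J\big)\ge2.
$$

Real symmetric matrices of nullity at least two form an algebraic set of codimension three. The matrices $E$ for which the last condition holds at some $(t,\nu)\in\mathbb R^2$ therefore form a semialgebraic set of codimension at least one. That set has measure zero, which proves (b).

In particular $Q(0)\ne0$. Proposition 2 of the Appendix decides, within the stated cost, whether $Q$ has a root in $[-1,1]$.

If it has none, then (a) and continuity give $\phi>0$ on $[-1,1]$. Hence $\phi_0>0$ there. If this happens for both families, $S\succ0$ on $\mathcal E$.

If it has a root, compute $\tilde t\in[-1,1]$ within $\delta/(24\Gamma)$ of such a root $t$. By (b), $\phi(t)\le0$, so $\phi_0(t)\le5\delta/8$ and $\phi_0(\tilde t)\le6\delta/8$. One more TRS gives $z\in\mathcal E$ with $\theta(\tilde t)^TS(z)\theta(\tilde t)\le\delta$. Since $\|\theta(\tilde t)\|\ge1$, we get $\lambda_1(S(z))\le\delta$. ∎

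### 4.2 Recovering a solution

**Lemma 4.** *With probability one, the Level Test either correctly reports $p^*>s$, or returns a point of the unit ball with $\max\{f-s,g_2\}\le C\varepsilon$. Here $C$ is an absolute constant.*

*Proof.* On the unit ball, $|P_w|\le6$, $|R|\le9$, and $R$ is $7$-Lipschitz. Also

$$
f-s=P_w-wR,\qquad g_2=P_w+(1-w)R.\tag{12}
$$

If $P_w(x(w))>\eta$, then $P_w>0$ on the ball, which implies $p^*>s$. The returns in Step 1 are correct by (12). So is the return in Step 2, where $|R(x^1)|\le7\varepsilon$.

Suppose Step 3 is reached. Since $|P_w-P_{w'}|\le9\eta$ on the ball, both $x^1$ and $x^2$ are $19\eta$-minimizers of $P_w$. Compute $\mu$ as in (11) for $P_w$, and let $d\ge-7$ be the infimum there.

**Slack variables.** For $\xi=(x,\sigma_1,\sigma_2,\sigma_3)\in\mathbb R^{n+3}$, define

$$
q_1=\|x\|^2+\sigma_1^2-1,\qquad q_2=R(x)+\sigma_2^2-\sigma_3^2,
$$

$$
\mathcal L=P_w(x)+\mu q_1+w\sigma_2^2+(1-w)\sigma_3^2.
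$$

When $q_1=0$, (12) gives

$$
f-s+\sigma_3^2=\mathcal L-wq_2,\qquad g_2+\sigma_2^2=\mathcal L+(1-w)q_2.\tag{13}
$$

The quadratic $\mathcal L$ has infimum $d$. So $\mathcal L(\xi)=d+\|K(\xi-\bar\xi)\|^2$ for some matrix $K$ and some $\bar\xi$.

**A nearly invariant direction.** Put

$$
\xi^i=\big(x^i,\sqrt{1-\|x^i\|^2},0,0\big),\qquad v=\frac{\xi^1-\xi^2}{\|\xi^1-\xi^2\|},\qquad z^0=\frac{\xi^1+\xi^2}{2}.
$$

Both $\xi^i$ are unit vectors, so $z^0\perp v$. Since $\mathcal L(\xi^i)\le d+20\eta$ and $\|\xi^1-\xi^2\|>\varepsilon$, we have $\|Kv\|\le9\varepsilon$. Consequently, if $|\tau|\le1$ and one of $\mathcal L(z)$, $\mathcal L(z+\tau v)$ is at most $1$, then

$$
|\mathcal L(z+\tau v)-\mathcal L(z)|\le18\sqrt8\,\varepsilon+81\varepsilon^2\le60\varepsilon.\tag{14}
$$

Define

$$
\mathcal E=\{z\in v^\perp:\ \mathcal L(z)+\varepsilon\|z\|^2\le70\varepsilon\}.
$$

By (14) and $\mathcal L(\xi^1)\le\eta$, the point $z^0$ satisfies this inequality strictly. Also $\|z\|^2\le8/\varepsilon$ on $\mathcal E$.

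**The matrix $S$.** The last two entries of $v$ are zero. For $z\perp v$ we can therefore write

$$
q_1(z+\tau v)=\tau^2-\rho(z),\qquad (q_2-\alpha_0q_1)(z+\tau v)=2\beta(z)\tau+\gamma(z),
$$

where the constant $\alpha_0$ cancels the term in $\tau^2$. Here $\beta$ is affine, $\rho$ and $\gamma$ are quadratic, and $\rho\le1$. Set

$$
S(z)=\begin{bmatrix}\rho(z)&-\gamma(z)/2\\-\gamma(z)/2&\beta(z)^2\end{bmatrix}.
$$

This is (4) for the pair $q_1,\ q_2-\alpha_0q_1$, with $u=0$. Its norm is $O(1/\varepsilon)$ on $\mathcal E$. If $\rho(z)\ge0$, the points $\xi^\pm=z\pm\sqrt{\rho(z)}\,v$ satisfy $q_1=0$ and

$$
q_2(\xi^+)\,q_2(\xi^-)=-4\det S(z).\tag{15}
$$

At $z^0$ these points are $\xi^1$ and $\xi^2$. Hence $\det S(z^0)\ge0$, and so $S(z^0)\succeq0$.

**The report in Step 4.** Suppose $x$ is feasible and $f(x)\le s$. Choose

$$
\sigma_1^2=1-\|x\|^2,\qquad\sigma_2^2=-g_2(x),\qquad\sigma_3^2=s-f(x).
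$$

Then $q_1=q_2=\mathcal L=0$ and $\|\xi\|^2\le10$. Write $\xi=z+\tau v$ with $z\perp v$. We have $\tau^2=\rho(z)\le1$, so $z\in\mathcal E$ by (14), and $\det S(z)=0$ by (15). Thus $S\succ0$ on $\mathcal E$ implies $p^*>s$.

**The point returned in Step 4.** Otherwise Proposition 1 gives $z^1\in\mathcal E$ with $\lambda_1(S(z^1))\le\varepsilon^3$. Along the segment from $z^0$ to $z^1$, the entries of $S$ are quadratics in a parameter in $[0,1]$. They are bounded by $O(1/\varepsilon)$, and hence are $O(1/\varepsilon)$-Lipschitz. So at most $O(\log(1/\varepsilon))$ bisection steps give $z\in\mathcal E$ with

$$
0\le\lambda_1(S(z))\le\varepsilon^3.
$$

Then $\rho(z)\ge0$ and $\det S(z)=O(\varepsilon^2)$. By (15), one of $\xi^\pm$ has $|q_2|=O(\varepsilon)$. It has $q_1=0$, and $\mathcal L\le130\varepsilon$ by (14). By (13), its $x$-component has the required properties. ∎

*Proof of Theorem 3.* We have $-3\le p^*\le3$, so the test at $s=3$ returns a point. Bisect on $s$. Keep a lower endpoint that is at most $p^*$ and an upper endpoint at which a point was returned.

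After $O(\log(1/\varepsilon))$ tests, the endpoints differ by at most $\varepsilon$. The stored point then satisfies $g_2\le C\varepsilon$ and $f\le p^*+(C+1)\varepsilon$. Each test uses $O(\log(1/\varepsilon))$ TRS solves, one call to Proposition 1, and $\widetilde O(n^3)$ other operations. Rescaling $\varepsilon$ by a constant proves the first assertion.

For the second, put $\varepsilon'=\varepsilon/9$ and compute $x$ with accuracy $\gamma_0\varepsilon'$. By convexity, $(1-\varepsilon')x+\varepsilon'\hat x$ is feasible. Since $f$ is $4$-Lipschitz on the ball, its value is at most $p^*+9\varepsilon'$. ∎

## 5 An Example

We evaluate $p(\theta)$ for a family of CDT problems. Choose distinct $t_1,\dots,t_{n-1}\in(-\frac12,\frac12)$. For $x=(\tau,z)\in\mathbb R\times\mathbb R^{n-1}$, put $w_j=z_j^2/(1-t_j^2)$ and

$$
g_1=\tau^2+\|z\|^2-1,\qquad g_2=2g_1+2\tau-2\sum_jt_jw_j,\qquad f=\sum_jw_j-8g_1-2g_2.
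$$

Both constraints are strictly convex, and $x=0$ is a Slater point.

For $y^*=(8,2)$ we have $L_*=\sum_jw_j\ge0$. For every $y$, the values of $L(\cdot,y)$ at $(\pm1,0)$ average to zero. Hence $d^*=0$. A feasible point with $f=0$ would need $z=0$ and $g_1=g_2=0$, which is impossible. So the gap is positive.

Here $V$ is the $\tau$-axis, $\alpha=(1,2)$, and $\Theta$ consists of the vectors $\theta=(-1-2t,t)$. Formula (3) gives

$$
h_\theta=1+t^2-\sum_jc_jw_j,\qquad c_j=1+t^2-(t-t_j)^2.
$$

By (7), $\psi(y^*+r\theta)$ equals $r(1+t^2)$ if $r\max_jc_j\le1$, and $-\infty$ otherwise. For $|t|\le\frac12$ we have $c_j\ge\frac14$, and $y^*+r\theta\ge0$ for all $0<r\le4$. Therefore

$$
p(\theta)=\frac{1+t^2}{1+t^2-\min_j(t-t_j)^2}\qquad(|t|\le\tfrac12).
$$

Every $t_j$ is a strict local minimizer. So the outer problem in (6) can have at least $n-1$ strict local minima, although each inner problem is concave.

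## 6 Conclusions

Under the Slater condition, the optimal value of (P) is given by the first eigenvalue of the bordered matrix when strong duality holds, and by the second eigenvalue, through (6), when it fails. Under (C$_k$), the same holds for $k+1$ constraints with the $(k+1)$-st eigenvalue. The proof needs the paraboloids $g(x+V)$ to have codimension one, and we claim no formula for more constraints.

For (P), the same geometry reduces each level test to trust region subproblems and real-root tests for two univariate polynomials. With fast matrix multiplication, this gives an $\varepsilon$-feasible, $\varepsilon$-optimal point in a nearly cubic number of exact arithmetic operations. We have not implemented the method. Whether this cost can be reached by a numerically stable algorithm remains open.

## Appendix

We use the following known operation counts.

- **(F1)** For polynomials of degree at most $d$, multiplication, division, evaluation at $O(d)$ points, interpolation, greatest common divisors, resultants, and the list of all Euclidean quotients each cost $\widetilde O(d)$ [18, Chapters 8–11].
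- **(F2)** A nonsingular block Hankel system with $\ell\times\ell$ blocks of order $q$, and $q$ right-hand sides, can be solved in $\widetilde O(q^\omega\ell)$ operations [17].
- **(F3)** The determinant of a $q\times q$ polynomial matrix of degree $\ell$ costs $\widetilde O(q^\omega\ell)$ [21].

The next proof uses the block Krylov method of Coppersmith, as developed by Kaltofen and Villard [20]. The Krylov sequence is computed once for all values of the parameter.

**Proposition 2.** *Let $M(t)$, $J$ and $Q\not\equiv0$ be as in the proof of Proposition 1. With probability one, $Q$ can be computed in $\widetilde O(N^3+N^{\omega+1/\omega})$ operations. A further $\widetilde O(N^2)$ operations decide whether $Q$ has a root in $[-1,1]$ and, if so, approximate one to the prescribed accuracy.*

*Proof.* Put $q=\lceil N^{1-1/\omega}\rceil$ and $\ell=\lceil N/q\rceil$. Extend $JM(t)$ to a matrix $C(t)$ of order $q\ell\le2N$ by appending a diagonal block with independent uniform entries. The characteristic polynomial of this block is divided out at the end.

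At each node $t=0,1,\dots,2N$, the matrix $C(t)$ has simple eigenvalues with probability one. Indeed, its discriminant is a polynomial in the random entries. This polynomial is nonzero, since a suitable real symmetric $E$ makes $JM(t)$ any prescribed diagonal matrix.

Draw $U,W\in\mathbb R^{q\ell\times q}$ with independent uniform entries, and compute

$$
T_i(t)=U^TC(t)^iW\qquad(0\le i<2\ell).
$$

The polynomial $C(t)^iW$ has degree less than $4\ell$. Its coefficients, placed side by side, form a matrix with $O(N)$ rows and columns. Each step therefore costs $O(N^\omega)$, and the whole sequence costs $O(\ell N^\omega)$. Evaluating its $O(qN)$ scalar entries at all nodes costs $\widetilde O(qN^2)$.

Fix a node. With probability one, the square matrices

$$
K_W=[W,CW,\dots,C^{\ell-1}W],\qquad K_U=[U,C^TU,\dots,(C^T)^{\ell-1}U]
$$

are nonsingular. To see this, take a real cyclic vector $w$ of $C$. The choice $W=[w,C^\ell w,\dots,C^{(q-1)\ell}w]$ shows that $\det K_W$ is a nonzero polynomial in $W$. The argument for $U$ is the same.

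Thus the block Hankel matrix $K_U^TK_W=(T_{i+j})_{0\le i,j<\ell}$ is nonsingular. Solve

$$
\sum_{j<\ell}T_{i+j}X_j=T_{i+\ell}\qquad(0\le i<\ell).
$$

Then $C^\ell W=\sum_jC^jWX_j$. So $K_W^{-1}CK_W$ is a block companion matrix, and

$$
\det(\nu I-C)=\det\Big(\nu^\ell I_q-\sum_{j<\ell}\nu^jX_j\Big).
$$

By (F2) and (F3), this costs $\widetilde O(q^\omega\ell)$ per node.

The polynomial $F(t,\nu)=\det(\nu I-JM(t))$ has degree at most $2N$ in $t$, so interpolation recovers it. The cost so far is

$$
\widetilde O\big(\ell N^\omega+q^{\omega-1}N^2\big)=\widetilde O(N^{\omega+1/\omega}).
$$

Since $F$ is monic in $\nu$, taking its discriminant commutes with evaluation in $t$. The Sylvester determinant shows that $\deg Q\le4N^2$. Evaluate the coefficients of $F$ at $4N^2+1$ points, compute the discriminant at each point, and interpolate. By (F1), this costs $\widetilde O(N^3)$.

Finally, replace $Q$ by its squarefree part and compute the Euclidean quotients of $(Q,Q')$, in $\widetilde O(N^2)$ operations. Their degrees sum to $O(N^2)$. The Euclidean recurrence therefore evaluates the whole Sturm sequence at one point in $O(N^2)$ operations. Sturm's theorem decides whether there is a root in $[-1,1]$, and bisection locates one. ∎
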